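\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\hX}{\hat X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{The Price of Reconstruction Privacy at Low Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy source coding with decoder side information when the reconstruction must be kept private from another terminal. For finite memoryless sources, we determine the tradeoff between rate and equivocation at its natural scale $D\log(1/D)$ as the distortion $D$ tends to zero. The main result is a separation theorem for privacy at the encoder: distortion can be spent on compression or on privacy, and up to $O(D\log\log(1/D))$ no code of any blocklength spends it on both. The converse holds for every source, every target function, and every distortion measure that vanishes exactly at the target. It is tight when the target is the source itself or the joint pmf is strictly positive. The remaining results concern reproduction of the source under Hamming distortion. For positive pmfs we give the region in closed form up to $o(D)$. We also give the leading-order regions for an eavesdropper satisfying a support condition and, for positive pmfs, for causal side information and for any number of correlated agents with privacy from every coalition. Finally, for every positive source whose side-information channel has full row rank, no finite-letter extension of the known inner bound for encoder privacy is exactly tight.
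\end{abstract}

\section{Introduction}
A user who acts on data from a service provider may not want the provider, or anyone listening, to know the action. Kittichokechai, Oechtering and Skoglund \cite{KOS} modelled this as Wyner--Ziv coding \cite{WZ} with a stochastic decoder and a lower bound on the equivocation of the reconstruction. They called the constraint \emph{end-user privacy} and asked how it changes the rate-distortion tradeoff. Their motivating model has several agents reporting to a central unit. For a single agent they gave inner and outer bounds, and they solved the eavesdropper problem for memoryless decoders.

The difficulty with general decoders is that a reconstruction error can be useful in two ways. An error that the decoder cannot locate saves rate. An error that the encoder cannot locate gives privacy. When errors are rare, each benefit is worth about $\log(1/D)$ per error. Quantization errors are of the first kind, and noise added by the decoder is of the second. But a decoder that uses its whole side-information sequence can make errors that neither terminal can predict. One might hope to collect both benefits from them.

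We prove that this is impossible at leading order. For Hamming distortion, every code with message $W$ satisfies
\begin{equation}\label{eq:intro}
H(X^n|W,Y^n)+H(\hX^n|X^n)\le(1+o(1))\,nD\log(1/D)
\end{equation}
as $D\to0$, uniformly in $n$. Fano's inequality gives the right side as a bound on each term separately, and each term can attain it when $H(X|Y)>0$. Thus one bit of privacy costs one bit of rate.

The idea is as follows. An error that is unlikely given $X^n$ occupies a small set of side-information sequences. By hypercontractivity it disappears when a few side-information symbols are redrawn, so a decoder that is shown a few source symbols can correct it. The chain rule, taken in random order, then shows that such an error saves almost no rate.

\subsection{Overview of Problem Settings and Organization}
\begin{itemize}
\item Section~\ref{sec:enc} treats privacy at the encoder. Theorem~\ref{th:sep} is the separation theorem. For Hamming distortion and a positive pmf, Theorem~\ref{th:second} gives the term of order $D$ as well. Under an added rank condition, Theorem~\ref{th:never} shows that the inner bound of \cite{KOS} is not exactly tight for any number of letters.
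\item Section~\ref{sec:eve} treats privacy at an eavesdropper under Hamming distortion. The leading-order region is found for non-causal side information under a support condition, and for causal side information with a positive pmf.
\item Section~\ref{sec:net} gives the leading-order region of the multi-agent model for positive pmfs and Hamming distortion on each source. Privacy at the helper is a special case. Section~\ref{sec:ex} has binary examples.
\end{itemize}
These characterizations are asymptotic in $D$. We do not determine the regions exactly at a fixed positive distortion.

\subsection{Related Work}
Secrecy of a reconstruction was considered with a shared key by Merhav \cite{Merhav} and by Schieler and Cuff \cite{SC}. The opposite requirement, that the encoder know the reconstruction, was studied in \cite{Steinberg,LMW}. At $D=0$, with the source as target, the eavesdropper problem is secure lossless coding \cite{PR,GEP,VP}. Multiterminal coding at low distortion without a privacy constraint is treated in \cite{ZB,low}.

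Our tools come from elsewhere. The random-order chain rule is a form of the area theorem \cite{AKB}, which Kudekar et al.\ \cite{RM} combined with sharp thresholds to analyze Reed--Muller codes. The expansion of small sets under noise goes back to Ahlswede and G\'acs \cite{AG}, and we use the form in \cite{DSC}. Markov semigroups were used for converse proofs in \cite{LHV}, and auxiliary receivers in \cite{GN}. Our achievability proofs use the schemes of \cite{KOS} and the binning method of \cite{YAG}. The new parts are the converses and the construction behind Theorem~\ref{th:never}.

\section{End-user Privacy at Encoder}\label{sec:enc}
\subsection{Problem Formulation}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ on finite alphabets, with marginals of full support. The target is $F=F(X,Y)\in\hat{\mathcal X}$. Throughout, the distortion measure $d\ge0$ satisfies
\[
d(f,a)=0\quad\text{if and only if}\quad a=f .
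\]
The \emph{Hamming case} is $F=X$, $\hat{\mathcal X}=\mathcal X$, $M=|\mathcal X|\ge2$ and $d(x,a)=1\{x\ne a\}$. Logarithms are natural, and
\[
\Lambda=\log(1/D),\qquad \omega=D\log\Lambda .
\]
We always take $D$ small enough. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on the source, $F$ and $d$. We often use $x\log(1/x)=\Lambda x+O(D)$ for $0\le x\le CD$.

\begin{definition}
A code consists of a deterministic encoder $W=f(X^n)\in\mathcal W$ and a stochastic decoder $p(\hat x^n|w,y^n)$. Its distortion is $\frac1n\sum_iE\,d(F(X_i,Y_i),\hX_i)$. A pair $(R,\Delta)$ belongs to $\cR_{\rm eve}(D)$ if, for every $\delta>0$ and all large $n$, some code has distortion at most $D+\delta$ and
\[
\tfrac1n\log|\mathcal W|\le R+\delta,\qquad \tfrac1nH(\hX^n|W,Z^n)\ge\Delta-\delta .
\]
For $Z=X$ the region is denoted by $\cR_{\rm enc}(D)$. Negative $\Delta$ is allowed.
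\end{definition}

\begin{definition}
Two regions \emph{agree up to $\epsilon$} if every point of either one is moved into the other by raising each rate by $\epsilon$ and lowering each equivocation by $\epsilon$.
\end{definition}

Our converses hold for each code, so the slack $\delta$ is removed by a limit and will be omitted. Let $R_{\rm WZ}(D)$ be the minimum of $I(X;U|Y)$ over $U-X-Y$ and functions $g$ with $E\,d(F,g(U,Y))\le D$. It is convex and nonincreasing.

We use the inner bound of \cite[Prop.~1]{KOS}, rewritten by the chain rule. For every $P_{XYZ}P_{U|X}P_{T|U}P_{\hX|UY}$ with $E\,d(F,\hX)\le D$, the region $\cR_{\rm eve}(D)$ contains the pairs with
\begin{equation}\label{eq:inner}
R\ge I(X;U|Y),\qquad \Delta\le H(\hX|U,Y)+I(\hX;Y|T,Z)-I(U;Z|T,Y).
\end{equation}
For $Z=X$ the best choice is $T=U$, which gives
\begin{equation}\label{eq:innerenc}
R\ge I(X;U|Y),\qquad \Delta\le H(\hX|U,X).
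\end{equation}

\subsection{Result}
\begin{definition}
Let $\kappa$ be the minimum of $d(F(x,y),a)$ over all $(x,y,a)$ with $P_{XY}(x,y)>0$ and $\Pr(F=a|X=x)=0$. Put $\kappa=\infty$ if there is no such triple. Let $\cS_{\rm enc}(D)$ be the set of $(R,\Delta)$ such that
\[
R\ge R_{\rm WZ}(q),\qquad \Delta\le H(F|X)+\Lambda t/\kappa
\]
for some $q,t\ge0$ with $q+t=D$.
\end{definition}

Here $q$ is the distortion spent on compression and $t$ is the distortion spent on privacy.

\begin{theorem}[Separation]\label{th:sep}
For every source, every $F$, and every code with distortion at most $D$, there are $q,t\ge0$ with $q+t=D$ such that
\begin{align}
\tfrac1nI(X^n;W|Y^n)&\ge R_{\rm WZ}(q)-C\omega,\label{eq:sepR}\\
\tfrac1nH(\hX^n|X^n)&\le H(F|X)+\Lambda t/\kappa+CD.\label{eq:sepD}
\end{align}
If $F=X$ or $P_{XY}>0$, then $\cR_{\rm enc}(D)$ and $\cS_{\rm enc}(D)$ agree up to $O(\omega)$.
\end{theorem}
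\begin{IEEEproof}
See Appendix~\ref{app:sep}. Each error is divided between $q$ and $t$ according to how unlikely it is given the source sequence.
\end{IEEEproof}

For positive sources in the Hamming case, the next term can be found too.

\begin{definition}
Write $\Phi_B(x)=x\log(eB/x)$ and
\[A=\sum_aP_X(a)\sum_{x\ne a}\exp\{-\KL(P_{Y|X=x}\|P_{Y|X=a})\}.
\]
Let $\cS^*_{\rm enc}(D)$ be the set of $(R,\Delta)$ such that
\[
R\ge H(X|Y)-\Phi_A(q),\qquad \Delta\le\Phi_{M-1}(t)
\]
for some $q,t\ge0$ with $q+t=D$.
\end{definition}

\begin{theorem}[Region to order $D$]\label{th:second}
In the Hamming case with $P_{XY}>0$, the regions $\cR_{\rm enc}(D)$ and $\cS^*_{\rm enc}(D)$ agree up to $o(D)$. The converse holds uniformly over all codes, with $I(X^n;W|Y^n)/n$ in place of the rate.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:second}.
\end{IEEEproof}

The next statement is the precise form of \eqref{eq:intro}. It drives all the later converses.

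\begin{corollary}[Uncertainty relation]\label{cor}
In the Hamming case, every code with distortion at most $D$ admits $q,t\ge0$ with $q+t=D$ and
\[
\Lambda q\le\tfrac1nH(X^n|W,Y^n)\le\Lambda q+\epsilon,\qquad \tfrac1nH(\hX^n|X^n)\le\Lambda t+\epsilon .
\]
Here $\epsilon=C\omega$ in general, and $\epsilon=CD$ if $P_{XY}>0$.
\end{corollary}
\begin{IEEEproof}
We have $\kappa=1$, and $R_{\rm WZ}(q)\ge H(X|Y)-\Lambda q-CD$ by Fano's inequality. By Theorem~\ref{th:sep}, or Theorem~\ref{th:second} if $P_{XY}>0$, the two normalized entropies sum to at most $\Lambda D+\epsilon$. Take $q=\min\{D,H(X^n|W,Y^n)/(n\Lambda)\}$.
\end{IEEEproof}

\begin{remark}
The constants must depend on the source. If $Y$ is a binary $X$ flipped with probability $D$, then sending nothing and putting $\hX=Y$ collects both benefits from every error. The corollary says that no code can imitate this with a fixed side-information channel.
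\end{remark}

Both theorems are achieved by \eqref{eq:innerenc}, so one may ask whether that bound is exact for small $D$. It is not, even on blocks. Let $\cR_N(D)$ be the region obtained by applying \eqref{eq:innerenc} to $(X^N,Y^N)$ and normalizing by $N$.

\begin{theorem}[No finite-letter extension is tight]\label{th:never}
In the Hamming case, suppose that $P_{XY}>0$ and that the matrix $P_{Y|X}$ has rank $M$. For every $N\ge1$ and $D_0>0$ there is $D<D_0$ with $\cR_N(D)\subsetneq\cR_{\rm enc}(D)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:never}. The encoder gives a weak hint about a parity of $k$ source blocks. The decoder uses the hint to steer its noise in each of the $k$ blocks, so the rate is paid once and the benefit is collected $k$ times.
\end{IEEEproof}

\section{End-user Privacy at Eavesdropper}\label{sec:eve}
\subsection{Result}
We say that the \emph{support condition} holds if, for each $y$, the support of $P_{Z|X=x,Y=y}$ is the same for all $x$ with $P_{XY}(x,y)>0$. It holds if $P_{XYZ}>0$, with no ordering between $Y$ and $Z$. It also holds whenever $X-Y-Z$. Let
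\[
\Delta_0=\max_{T-X-(Y,Z)}\,[I(X;Y|T)-I(X;Z|T)],
\]
the optimal equivocation in lossless coding \cite{PR,VP}.

\begin{theorem}[Non-causal side information]\label{th:eve}
In the Hamming case, assume $H(X|Y)>0$ and the support condition. Then $\cR_{\rm eve}(D)$ agrees up to $O(\omega)$ with the set of pairs such that
\[
R\ge H(X|Y)-\Lambda q,\qquad \Delta\le\Delta_0+\Lambda t
\]
for some $q,t\ge0$ with $q+t=D$. If $P_{XY}>0$, they agree up to $O(D)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:eve}.
\end{IEEEproof}

\subsection{Causal Side Information}
Now restrict the decoder to the form $p(\hat x_i|w,y^i,\hat x^{i-1})$, $i=1,\dots,n$.

\begin{theorem}[Causal side information]\label{th:causal}
In the Hamming case with $P_{XYZ}>0$, the region for causal decoders agrees up to $O(D)$ with the set of pairs such that
\[
R\ge H(X)-\Lambda q,\qquad\Delta\le\Lambda t
\]
for some $q,t\ge0$ with $q+t=D$.
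\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:eve}.
\end{IEEEproof}

\section{End-user Privacy at Agents and Helper}\label{sec:net}
\subsection{Problem Formulation}
In this section $X=(X_1,\dots,X_m)$, where each component takes at least two values and $P_{XY}>0$. Agent $j$ sends $W_j=f_j(X_j^n)$ at rate $R_j$. A stochastic decoder sees $W=(W_1,\dots,W_m)$ and the helper's sequence $Y^n$, which may be constant. It outputs $\hX^n=(\hX_1^n,\dots,\hX_m^n)$, with Hamming distortion at most $D_j$ on source $j$. Put $D=\max_jD_j$.

An \emph{observer} holds $O=X_J$ or $O=(X_J,Y)$ for some $J\subseteq\{1,\dots,m\}$. For every observer we require $H(\hX^n|O^n)/n\ge\Delta_O$. Achievability is defined as before. This is the model of \cite[Fig.~1]{KOS} with the sources as targets, extended to coalitions.

\subsection{Result}
\begin{theorem}[Multi-agent region]\label{th:net}
Under these assumptions, the region of achievable $((R_j),(\Delta_O))$ agrees up to $O(D)$ with the set of tuples such that, for some $q_j,t_j\ge0$ with $q_j+t_j=D_j$,
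\begin{align}
\sum_{j\in K}R_j&\ge H(X_K|X_{K^c},Y)-\Lambda\sum_{j\in K}q_j&&\text{for all }K\subseteq\{1,\dots,m\},\label{eq:netR}\\
\Delta_O&\le H(X|O)+\Lambda\sum_{j\in J}t_j-\Lambda\sum_{k\notin J}(q_k-t_k)^+&&\text{for all }O.\label{eq:netD}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:net}.
\end{IEEEproof}

\begin{remark}
Compressing a source costs privacy against its own agent from the start. Against other observers it is free until half of that source's distortion budget is used. Up to that point the decoder's noise fills the gaps between codewords.
\end{remark}

\section{Binary Example}\label{sec:ex}
Let $X$ be a fair bit, with Hamming distortion. If $Y$ is the output of a BSC($p$), $0<p<1/2$, then by Theorem~\ref{th:second} the boundary of $\cR_{\rm enc}(D)$ is, up to $o(D)$,
\[
R=h(p)-q\log\frac eq+q(1-2p)\log\frac{1-p}{p},\qquad \Delta=(D-q)\log\frac e{D-q},\qquad 0\le q\le D,
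\]
where $h$ is the binary entropy. Theorem~\ref{th:never} also applies to this source.

Next let $Y$ be $X$ erased with probability $p_e>0$, and let $Z$ be constant. This source was examined in \cite[Sec.~IV]{KOS} for memoryless decoders. For unrestricted decoders, Theorem~\ref{th:eve} gives the boundary up to $O(\omega)$:
\[
R=p_e\log2-\Lambda q,\qquad \Delta=(1-p_e)\log2+\Lambda(D-q),\qquad0\le q\le D .
\]

\section{Conclusion}
At low distortion, a reconstruction error can buy rate or privacy, but at leading order it cannot buy both. Under the stated assumptions, this determines the leading-order tradeoff at the encoder, the eavesdropper, the helper and any coalition of agents. For the sources in Theorem~\ref{th:never}, an exact characterization must go beyond every finite-letter form of \eqref{eq:innerenc}. We have not treated general target functions in the eavesdropper and multi-agent models.

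\appendices
\section{Two Lemmas}
Let $w$ be the smallest positive entry of $P_{Y|X}$. We write the decoder as a function of $(W,Y^n)$ and an independent seed. Its \emph{rule} $S_i:\mathcal Y\to\hat{\mathcal X}$ maps $y$ to the $i$th output obtained when $Y_i$ is replaced by $y$. Thus $\hX_i=S_i(Y_i)$, and $S_i$ is independent of $Y_i$ given $X^n$. Expectations of per-letter quantities include an average over a uniform index $i$.

\begin{lemma}[Small-set expansion]\label{lem:sse}
There is $\alpha>0$, depending only on $P_{Y|X}$, with the following property. Fix $x^n$ and let $Y^n\sim\prod_jP_{Y|X=x_j}$. Obtain $\tilde Y^n$ by redrawing each coordinate independently with probability $u$. Then every $f:\mathcal Y^n\to[0,1]$ satisfies
\[
E f(Y^n)f(\tilde Y^n)\le(Ef(Y^n))^{1+\alpha u}.
\]
\end{lemma}
\begin{IEEEproof}
The chain that redraws from $P_{Y|X=x}$ at unit rate has a positive log-Sobolev constant. Let $\alpha\le1/2$ be a lower bound for all $x$. By tensorization and hypercontractivity \cite{DSC}, the product semigroup satisfies $\|T_\tau f\|_2\le\|f\|_{1+z}$ with $z=e^{-4\alpha\tau}$. Take $e^{-2\tau}=1-u$. The left side is then $\|T_\tau f\|_2^2\le(Ef)^{2/(1+z)}$, and $2/(1+z)\ge1+(1-z)/2\ge1+\alpha u$.
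\end{IEEEproof}

\begin{lemma}\label{lem:extra}
In the Hamming case, let $(X^n,Y^n,B^n)$ be i.i.d. Every code with distortion at most $D$ satisfies
\[
I(X^n;B^n|W,Y^n)\le nD\max\KL(P_{B|x,y}\|P_{B|x',y}),
\]
where the maximum is over $x,x',y$ with $P_{XY}(x,y)P_{XY}(x',y)>0$.
\end{lemma}
\begin{IEEEproof}
If $P_{XY}(\hX_i,Y_i)=0$, replace $\hX_i$ by a letter compatible with $Y_i$. This creates no new error. Then $H(B^n|W,Y^n)\le-\sum_iE\log P_{B|XY}(B_i|\hX_i,Y_i)$. Subtract $nH(B|X,Y)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:sep}}\label{app:sep}
\emph{Splitting the distortion.} Define the random variables
\[
p_a=\Pr(\hX_i=a|X^n,Y_i),\qquad z_a=\log(1/p_a),\qquad d_a=d(F(X_i,Y_i),a).
\]
Let $\varphi(z)=\min\{1,z/\Lambda\}$, and set
\[
t=E\sum_ad_ap_a\varphi(z_a),\qquad q=D-t\ge E\sum_ad_ap_a(1-\varphi(z_a)).
\]
Note that $\Pr(\hX_i\ne F(X_i,Y_i))\le CD$.

\emph{Equivocation.} Let $\eta(p)=p\log(1/p)$, $\bar p_a=\Pr(\hX_i=a|X^n)$ and $r_a=\Pr(F(X_i,Y_i)=a|X_i)$. Then $H(\hX^n|X^n)/n\le E\sum_a\eta(\bar p_a)$.

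If $r_a>0$, then $r_a\ge w$, so $|\eta(\bar p_a)-\eta(r_a)|\le C|\bar p_a-r_a|$. These terms contribute $H(F|X)+O(D)$.

If $r_a=0$, then $d_a\ge\kappa$. Since $\bar p_a\ge wp_a$, we have $\eta(\bar p_a)\le E[p_a(z_a+C)|X^n]$. Also
\[
p_az_a\le\Lambda p_a\varphi(z_a)+D,
\]
because $p\log(D/p)\le D$. These terms contribute at most $\Lambda t/\kappa+CD$. This proves \eqref{eq:sepD}.

\emph{Rate.} Let $\mathcal T$ contain each index $j\ne i$ independently with probability $u$, and put $V_u=(i,W,Y^{n\setminus i},\mathcal T,X_{\mathcal T})$. Then $V_u-X_i-Y_i$. Give the coordinates independent uniform labels in $[0,1]$, and expand $H(X^n|W,Y^n)$ in the order of the labels. This gives
\begin{equation}\label{eq:area}
\tfrac1nI(X^n;W|Y^n)=\int_0^1I(X_i;V_u|Y_i)\,du .
\end{equation}

We build an estimator from $(V_u,Y_i)$. Run the decoder $k=\lceil\Lambda\rceil$ times. Each run uses a fresh seed and redraws $Y_j$ from $P_{Y|X=X_j}$ for $j\in\mathcal T$. Let $B_1,\dots,B_k$ be the $i$th outputs. The estimate is $B_1$ if that value occurs more than once, and $B_2$ otherwise.

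Given $(i,X^n,Y_i)$, the outputs are exchangeable with marginal $(p_a)$, and Lemma~\ref{lem:sse} applies to any two runs. So the probability that $B_1=a$ and this value is repeated is at most $p_a\min\{1,ke^{-\alpha uz_a}\}$. At most $|\hat{\mathcal X}|$ outputs are unrepeated. By exchangeability, the probability that $B_1$ is unrepeated and $B_2$ is wrong is therefore at most $|\hat{\mathcal X}|\Pr(B_2\text{ is wrong})/(k-1)$. Hence the estimator has distortion
\[
D_u\le E\sum_ad_ap_a\min\{1,ke^{-\alpha uz_a}\}+CD/\Lambda .
\]
With $b=(1+\log k)/\alpha<\Lambda$,
\[
\int_0^1\min\{1,ke^{-\alpha uz}\}\,du\le\min\{1,b/z\}\le1-\varphi(z)+b/\Lambda .
\]
The last inequality is immediate for $z\le b$ and for $z\ge\Lambda$. In between it follows from the convexity of $b/z+z/\Lambda$. Thus $\int D_u\,du\le q+\xi$ with $\xi=CD(\log\Lambda)/\Lambda$. Since $I(X_i;V_u|Y_i)\ge R_{\rm WZ}(D_u)$, \eqref{eq:area} and convexity give
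\[
\tfrac1nI(X^n;W|Y^n)\ge R_{\rm WZ}(q+\xi)\ge R_{\rm WZ}(q)-[R_{\rm WZ}(0)-R_{\rm WZ}(\xi)].
\]
To bound the bracket, take an optimal $(U,g)$ at distortion $\xi$. Call $(u,x)$ \emph{good} if $g(u,y)=F(x,y)$ whenever $P_{XY}(x,y)>0$. The other pairs have probability at most $C\xi$. Appending $X$ to $U$ on those pairs gives zero distortion and adds at most $C\xi\log(1/\xi)=O(\omega)$ to the rate. This proves \eqref{eq:sepR}.

\emph{Achievability.} Take an optimal $(U,g)$ at distortion $q$. If $\kappa=\infty$, output $g(U,Y)$. Otherwise let $(x_0,y_0,a)$ attain $\kappa$. Let $\mathcal E$ be the event $\{Y=y_0,\ g(U,y_0)=x_0\}$ if $F=X$, and the event $\{Y=y_0,\ g(U,\cdot)=F(x_0,\cdot)\}$ if $P_{XY}>0$.

Let $\pi\ge c$ be the probability that $\mathcal E$ occurs and $(U,X)$ is good. On that event $F=F(x_0,y_0)$ and $\Pr(F=a|X)=0$. On $\mathcal E$, replace $g(U,Y)$ by $a$ with probability $\gamma=t/(\kappa\pi+CD)$. The distortion is at most $q+t$.

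In $H(\hX|U,X)$, the letters that $F$ can take given $X$ contribute $H(F|X)+O(D)$, as above. The letter $a$ contributes at least a further $\gamma\pi\log(1/\gamma)\ge\Lambda t/\kappa-CD$. Apply \eqref{eq:innerenc}.

\section{Proof of Theorem~\ref{th:second}}\label{app:second}
\emph{Achievability.} For $x\ne a$ put
\[
P_{XU}(x,a)=(q/A)P_X(a)\exp\{-\KL(P_{Y|X=x}\|P_{Y|X=a})\},
\]
and place the rest of the mass of $P_X$ on the diagonal. Then $\Pr(X\ne U)=q$, and expanding the entropy gives $H(X|U,Y)=\Phi_A(q)+O(q^2)$. With probability $t$, the decoder replaces $U$ by a uniformly chosen different letter. Then $H(\hX|U,X)=\Phi_{M-1}(t)+O(t^2)$, and \eqref{eq:innerenc} applies.

For the converse, fix small $\beta,\delta>0$. Constants $C'$ and terms $o(D)$ may depend on $\beta,\delta$, but $C$ does not.

\emph{Step 1: a slightly better channel.} Write $P_{Y|X}=(1-\beta)P_\beta+\beta/|\mathcal Y|$ with $P_\beta>0$. Let $\bar Y$ be the output of $P_\beta$, and realize $Y$ by replacing $\bar Y$ with a uniform letter with probability $\beta$. Given $(X,Y)=(x,y)$, every value $\bar y\ne y$ has probability between $c\beta$ and $C\beta$. So Lemma~\ref{lem:extra} gives
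\begin{equation}\label{eq:up}
H(X^n|W,Y^n)\le H(X^n|W,\bar Y^n)+C\beta nD .
\end{equation}

From $(W,\bar Y^{n\setminus i})$ generate three rules at position $i$, using independent replacements and seeds. Given $(i,X^n)$, each has the law $\mu$ of $S_i$, and they are jointly independent of $\bar Y_i$.

Put $u=\beta/|\mathcal Y|$ and $\sigma=\alpha u$. Given $X=x$, the kernel from $\bar Y$ to $Y$ dominates $uP_{Y|X=x}$. It therefore factors as a kernel with output law $P_{Y|X=x}$, followed by redrawing with probability $u$. By Jensen's inequality and Lemma~\ref{lem:sse}, for every set $\mathcal A$ of rules,
\begin{equation}\label{eq:pair}
\Pr(\text{two specified rules both lie in }\mathcal A\mid i,X^n)\le\mu(\mathcal A)^{1+\sigma}.
\end{equation}

\emph{Step 2: three kinds of positions.} Identify a letter with the constant rule. Let $p=1-\mu(X_i)$ and $\varrho=\Pr(\hX_i\ne X_i|X^n)$, so that $wp\le\varrho\le p$. Call $(i,X^n)$
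\begin{itemize}
\item \emph{rare} if $p\le\Lambda^{-2/\sigma}$;
\item \emph{sure} if $\mu(a)\ge1-\delta$ for some letter $a\ne X_i$;
\item \emph{mixed} otherwise.
\end{itemize}
Let $t_0,q_0,v$ be the respective contributions to $E\varrho\le D$. Sure positions have probability at most $2D$.

The entropy of $\hX_i$ given the source sequence is at most $\Phi_{M-1}(\varrho)$. At a sure position it is also at most $C\delta\log(1/\delta)$. Jensen's inequality on the rare positions gives
\begin{equation}\label{eq:priv2}
\tfrac1nH(\hX^n|X^n)\le\Phi_{M-1}(t_0)+C'v\log\Lambda+CD\delta\log(1/\delta).
\end{equation}

Let $q_1$ be the probability that all three rules equal the same wrong letter. By \eqref{eq:pair}, $q_1\le E\sum_{a\ne X_i}\mu(a)^{1+\sigma}$. Since $\sum_{a\ne X_i}\mu(a)\le\varrho$, this is at most $q_0+(1-\delta)^\sigma v+CD/\Lambda^2$. With $\gamma=1-(1-\delta)^\sigma>0$,
\begin{equation}\label{eq:budget}
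q_1+t_0+\gamma v\le D(1+C/\Lambda^2).
\end{equation}

\emph{Step 3: the decoder's uncertainty.} Let $A_\beta=A+O(\beta)$ be defined like $A$ with the channel $P_\beta$. Put $\rho_{aa}=1$ and
\[
\rho_{ax}=(q_1/A_\beta)\exp\{-\KL(P_\beta(\cdot|x)\|P_\beta(\cdot|a))\},\qquad x\ne a .
\]
We bound $H(X^n|W,\bar Y^n)/n$ by $-E\log Q(X_i)$, where the sub-probability $Q$ is chosen as follows.
\begin{itemize}
\item If all three rules equal a letter $a$, let $Q(x)$ be the pmf proportional to $\rho_{ax}P_\beta(\bar Y_i|x)$.
\item If exactly two equal a letter $a$, let $Q(a)=1-\delta$ and $Q(x)=\delta/M$ for $x\ne a$.
\item Otherwise let $Q$ be uniform.
\end{itemize}
In the first case,
\[
-\log Q(X_i)\le\sum_{x\ne a}\rho_{ax}\frac{P_\beta(\bar Y_i|x)}{P_\beta(\bar Y_i|a)}+1\{X_i\ne a\}\log\frac{P_\beta(\bar Y_i|a)}{\rho_{aX_i}P_\beta(\bar Y_i|X_i)} .
\]
Average over $\bar Y_i$ first. The sum contributes at most $q_1$ when $X_i=a$, and $O(D^2)$ otherwise. The last term contributes $q_1\log(A_\beta/q_1)$.

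The second case with $a=X_i$ has probability at most $3Ep\le CD$, and contributes at most $C\delta D$.

Every remaining outcome costs at most $\log(M/\delta)$. The conditional probability of such an outcome is at most $3p/\Lambda^2$ at a rare position, by \eqref{eq:pair}. It is at most $3\delta$ at a sure position and $3\varrho/w$ at a mixed one. Together with \eqref{eq:up},
\begin{equation}\label{eq:rate2}
\tfrac1nH(X^n|W,Y^n)\le\Phi_A(q_1)+C'v+CD(\beta+\delta\log(1/\delta))+o(D).
\end{equation}

\emph{Step 4: removing the mixed positions.} Set $q=q_1+\gamma v/2$ and $t=t_0+\gamma v/2$. On $[0,2D]$, both $\Phi_A$ and $\Phi_{M-1}$ have slope at least $\Lambda-C$. For small $D$, these increases therefore absorb $C'v$ in \eqref{eq:rate2} and $C'v\log\Lambda$ in \eqref{eq:priv2}. By \eqref{eq:budget} and concavity, adjusting to $q+t=D$ loses only $O(D/\Lambda)$. Let $D\to0$, and then $\beta,\delta\to0$. No estimate depended on the code.

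\section{Proof of Theorem~\ref{th:never}}\label{app:never}
Regard $N$-blocks as letters, with $d$ their Hamming distance. The block channel is positive and has full row rank. For $0\le\theta\le1$, minimize
\[
L_\theta=I(X;U|Y)+\lambda E\,d(X,\hX)-\theta H(\hX|U,X)
\]
over $P_{U|X}P_{\hX|UY}$. By the support lemma, the minimum is attained with $|\mathcal U|$ bounded. Comparison with $U=\hX=X$ shows that minimizers have distortion $O(1/\lambda)$. Fix $\lambda$ large, so that this is less than $D_0$. For some $\theta>0$ and $k$, we will strictly improve $k$ independent copies of a minimizer by an arbitrarily small perturbation. The resulting point is achievable by \eqref{eq:innerenc} and lies outside $\cR_N$.

\emph{A nearly constant decoder.} Let $\theta\to0$ along a sequence whose minimizers converge. The limit minimizes $L_0$. It has a symbol $u$ of positive probability with conditional distortion $O(1/\lambda)$. Since the channel is positive, $P_{X|U=u}$ puts mass $1-O(1/\lambda)$ on one letter $a_0$. For large $\lambda$ this letter is the unique best action for every $y$, so the limiting decoder at $u$ always outputs $a_0$.

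Moreover, $P_{X|U=u}$ has full support. Otherwise, moving mass $\delta$ of a missing letter to $u$ would save rate of order $\delta\log(1/\delta)$ at distortion cost $O(\delta)$.

Now take a small $\theta>0$ in the sequence, and condition on $U=u$. From here on $c,C$ may depend on $N,\lambda$ and the limit, but not on $\theta$. Write $\pi(x)\ge c$ for the law of $X$, $Q(a|y)$ for the decoder, and $r_a(x)=\Pr(\hX=a|X=x)$.

The decoder does not always output $a_0$, since adding errors with probability $\delta$ would gain order $\theta\delta\log(1/\delta)$ at cost $O(\delta)$. Let $a_1$ be its most likely other output, and let $P>0$ be its probability. Then $P\to0$ as $\theta\to0$. By positivity,
\[
cP\le r_{a_1}(x)\le1-r_{a_0}(x)\le CP .
\]

Put $f(x,a)=-\theta\log r_a(x)-\lambda d(x,a)$. Define $b(y,a_1)=1$, $b(y,a_0)=-Q(a_1|y)/Q(a_0|y)$, and $b=0$ otherwise. Then $E[b|X,Y]=0$, and
\[
g(x):=E[bf|X=x]=r_{a_1}(x)[f(x,a_1)-f(x,a_0)].
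\]
The decoders $Q(1\pm\delta b)$ are feasible, so optimality gives $Eg=0$. The bracket differs by at least $2\lambda-C\theta$ between $x=a_1$ and $x=a_0$. Hence $G:=(Eg^2)^{1/2}\ge cP$.

Put $v=g/G$. By the rank condition, there is $\psi$ with $E[\psi(Y)|X]=v(X)$. Let $\phi(y,a)=1\{a=a_0\}\psi(y)/Q(a_0|y)$, so that $E[\phi|X]=v(X)$.

A bar will denote conditional expectation given the source and the reconstruction. We have $\bar\phi=1\{\hX=a_0\}v/r_{a_0}$. Also, $\bar b$ equals $1$ at $a_1$, $-r_{a_1}/r_{a_0}$ at $a_0$, and zero elsewhere. Therefore
\begin{equation}\label{eq:mom}
E\bar\phi^2\le1+CP,\qquad E\bar b^2\le CP,\qquad|E\bar b\bar\phi|\le CP .
\end{equation}

\emph{The perturbation.} Take $k=\lceil1/P\rceil$ copies, indicated by subscripts, and let $\Psi=\sum_ib_i\prod_{j\ne i}\phi_j$. Split the symbol $(u,\dots,u)$ into two equally likely symbols, with source laws and decoders
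\[
\pi^{\otimes k}\Big(1\pm\delta\prod_jv_j\Big),\qquad Q^{\otimes k}(1\pm\delta\tau\Psi),\qquad\tau=1/(kG)\le C .
\]
These are valid for small $\delta$, and the source marginal is unchanged. We compute the changes conditionally on $(u,\dots,u)$.

The rate rises by at most the mutual information between the sign and $X^k$, which is $\delta^2/2+o(\delta^2)$.

The quantity ``$\theta$ times equivocation minus $\lambda$ times distortion'' equals $E\sum_lf_l$ minus $\theta$ times the conditional divergence of the new channel $X^k\to\hX^k$ from the old one. The new channel is the old one multiplied by $1\pm\delta\tau\bar\Psi$. So this divergence is $\delta^2\tau^2E\bar\Psi^2/2+o(\delta^2)$, where by \eqref{eq:mom}
\[
E\bar\Psi^2=kE\bar b^2\,(E\bar\phi^2)^{k-1}+k(k-1)(E\bar b\bar\phi)^2(E\bar\phi^2)^{k-2}\le C .
\]
After averaging over the sign, $E\sum_lf_l$ rises by
\[
\delta^2\tau\,E\Big[\Psi\prod_jv_j\sum_lf_l\Big]=\delta^2\tau k\,E[vbf]\,(E[v\phi])^{k-1}=\delta^2\tau kG=\delta^2 .
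\]
Here the terms with $l\ne i$ vanish because $E[vb]=0$.

In total the objective falls by at least $\delta^2(1/2-C\theta)+o(\delta^2)$. This is positive when $\theta$, and then $\delta$, is small.

\section{Proofs of Theorems~\ref{th:eve} and \ref{th:causal}}\label{app:eve}
Take $q,t,\epsilon$ from Corollary~\ref{cor}. Since $W$ is a function of $X^n$, data processing gives
\begin{equation}\label{eq:evesplit}
H(\hX^n|W,Z^n)\le n(\Lambda t+\epsilon)+I(X^n;Y^n|W,Z^n).
\end{equation}

\emph{Converse for Theorem~\ref{th:eve}.} The rate bound follows from $H(W)\ge I(X^n;W|Y^n)$. Next,
\[
I(X^n;Y^n|W,Z^n)=[I(X^n;Y^n|W)-I(X^n;Z^n|W)]+I(X^n;Z^n|W,Y^n).
\]
The bracket is at most $n\Delta_0$, by the Csisz\'ar sum identity with $T_i=(W,Z^{i-1},Y_{i+1}^n)$. The last term is at most $CnD$, by Lemma~\ref{lem:extra} and the support condition.

\emph{Achievability for Theorem~\ref{th:eve}.} Choose $x_0\ne x_1$ that are both compatible with some $y_0$. Let $U=X$, except that $x_1$ is changed to $x_0$ with probability $\gamma$. The decoder outputs $U$ if it is compatible with $Y$, and $x_1$ otherwise. Choose $\gamma=O(D)$ so that the error probability is $q$. In addition, when $(U,Y)=(x_1,y_0)$, let the decoder randomly output $x_0$, with total probability $t$. Then
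\[
H(X|U,Y)\ge\Lambda q-CD,\qquad H(\hX|U,Y)\ge\Lambda t-CD .
\]
Generate $T$ by passing $U$ through a channel that attains $\Delta_0$, and let $T^*$ be the result of passing $X$ through it. We need three estimates.
\begin{itemize}
\item The triple $(\hX,Y,Z)$ stays in the support of $P_{XYZ}$. Bounding entropy by cross-entropy gives $H(Y|\hX,Z)\le H(Y|X,Z)+CD$.
\item The law of $(T,X)$ dominates $1-\gamma$ times that of $(T^*,X)$. By concavity, $H(Y|T,Z)\ge H(Y|T^*,Z)-CD$.
\item For each $y$, the laws $P_{Z|T^*,Y=y}$ are bounded below on a common support. Cross-entropy gives $H(Z|T,Y)\le H(Z|T^*,Y)+CD$.
\end{itemize}
Since $I(U;Z|T,Y)\le I(X;Z|T,Y)$, it follows that
\[
I(\hX;Y|T,Z)-I(U;Z|T,Y)\ge I(X;Y|T^*,Z)-I(X;Z|T^*,Y)-CD=\Delta_0-CD .
\]
Apply \eqref{eq:inner}.

\emph{Theorem~\ref{th:causal}.} Fix $y_0$ and put $\tilde X_i=S_i(y_0)$. For a causal decoder, this can be taken to depend only on $(W,Y^{i-1})$ and the seed. Its average error probability is at most $D/w$. Hence
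\[
I(X^n;Y^n|W,Z^n)\le\sum_i[H(Y_i|\tilde X_i,Z_i)-H(Y_i|X_i,Z_i)]\le CnD,
\]
by cross-entropy and positivity. In the same way, $I(X^n;Y^n|W)\le CnD$. The converse now follows from \eqref{eq:evesplit} and
\[
H(W)=nH(X)-H(X^n|W,Y^n)-I(X^n;Y^n|W).
\]
For achievability, \cite[Prop.~2]{KOS} states that causal decoders attain $R\ge I(X;U)$ and $\Delta\le H(\hX|U,Z)$, for every $P_{U|X}P_{\hX|UY}$ meeting the distortion constraint. Use the choice at the start of Appendix~\ref{app:second}.

\section{Proof of Theorem~\ref{th:net}}\label{app:net}
The subscript $-j$ denotes all components other than $j$. We use the fact that entropy is Lipschitz near a positive pmf.

\emph{Splitting the distortions.} Regard $\hX_j^n$ as the output of a decoder with message $W_j$ and side information $(X_{-j}^n,Y^n)$. Let $s_j=H(X_j^n|W_j,X_{-j}^n,Y^n)/n$. Corollary~\ref{cor} gives $q_j+t_j=D_j$ with
\begin{equation}\label{eq:each}
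s_j=\Lambda q_j+O(D),\qquad\tfrac1nH(\hX_j^n|X_j^n)\le\Lambda t_j+CD .
\end{equation}

\emph{Rates.} We first show that
\begin{equation}\label{eq:rect}
I(X_j^n;X_{-j}^n|W,Y^n)\le CnD .
\end{equation}
Given $(W,Y^n)$, the posterior $p$ of $(X_j^n,X_{-j}^n)$ is proportional to $P_{XY}^{\otimes n}(\cdot,Y^n)$ on a product set. Let $\tilde X^n$ be a conditionally independent sample from $p$. Adding the nonnegative reverse divergence to the mutual information gives
\[
I(X_j^n;X_{-j}^n|W,Y^n)\le E\log\frac{p(X_j^n,X_{-j}^n)}{p(X_j^n,\tilde X_{-j}^n)} .
\]
Both arguments lie in the product set. So the logarithm is at most $C$ times the Hamming distance between $X^n$ and $\tilde X^n$. Each of these sequences is within expected distance $mnD$ of $\hX^n$, which proves \eqref{eq:rect}.

It follows that $H(X_j^n|W,Y^n)\le n(s_j+CD)$. We now obtain \eqref{eq:netR}, up to $O(D)$, from
\[
\sum_{j\in K}H(W_j)\ge nH(X_K|X_{K^c},Y)-H(X_K^n|W,X_{K^c}^n,Y^n)\ge nH(X_K|X_{K^c},Y)-\sum_{j\in K}H(X_j^n|W,Y^n).
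\]

\emph{Equivocations.} Let $K=\{k\notin J:q_k>t_k\}$ and $B=J\cup K$. Then
\begin{align*}
H(\hX_B^n|O^n)&=nH(X_K|O)+H(\hX_B^n|X_K^n,O^n)-H(X_K^n|\hX_B^n,O^n)\\
&\le nH(X_K|O)+\sum_{j\in B}H(\hX_j^n|X_j^n)-n\sum_{k\in K}s_k .
\end{align*}
For the last term we used the chain rule and $H(X_k^n|\hX^n,W,X_{-k}^n,Y^n)=ns_k$.

The averaged one-letter law of $(\hX_{J^c},O)$ is within $O(D)$ of the positive law of $(X_{J^c},O)$. Hence
\[
H(\hX_{B^c}^n|\hX_B^n,O^n)\le n[H(X_{B^c}|X_K,O)+CD].
\]
Adding the two bounds and using \eqref{eq:each} gives \eqref{eq:netD} up to $O(D)$.

\emph{Achievability.} Obtain $U_j$ from $X_j$, and $\hX_j$ from $U_j$, through independent symmetric channels with error probabilities $q_j$ and $t_j$. Take $n$ i.i.d.\ copies. Let $G_j$ and $W_j$ be independent random bin indices of $U_j^n$, with rates $\rho_j=(H(U_j|X_j)-D)^+=\Lambda q_j+O(D)$ and $R_j$. All quantities are conditioned on, and averaged over, the binning. We use three standard facts \cite{YAG}.
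\begin{enumerate}
\item $G=(G_j)$ is within $o(1)$ in total variation of being uniform and independent of $(X^n,Y^n)$.
\item For $V^n$ jointly i.i.d.\ with $U_j^n$, we have $H(G_j|V^n)\ge n\min\{\rho_j,H(U_j|V)\}-o(n)$.
\item $U^n$ can be decoded from $(G,W,Y^n)$ if $\sum_{j\in K}(R_j+\rho_j)>H(U_K|U_{K^c},Y)$ for all nonempty $K$.
\end{enumerate}
The last condition follows from \eqref{eq:netR} once each rate is raised by $CD$. For the equivocation,
\begin{align*}
H(\hX^n|O^n,G)&=nH(\hX|O)-I(G;\hX^n|O^n)\\
&\ge nH(\hX|O)-\sum_j[n\rho_j-H(G_j|\hX^n,O^n,U_{-j}^n)].
\end{align*}
Here
\[
H(\hX|O)\ge H(\hX_{J^c}|O)+\sum_{j\in J}H(\hX_j|X_j)\ge H(X|O)+\Lambda\sum_{j\in J}D_j-CD .
\]
For $j\in J$, the bracket is at most $n\rho_j$. For $k\notin J$,
\[
H(U_k|\hX,O,U_{-k})\ge H(U_k|\hX_k,X_{-k},Y)=H(\hX_k|U_k)+O(D)=\Lambda t_k+O(D).
\]
By the second fact, the bracket is then at most $n[\Lambda(q_k-t_k)^++CD]+o(n)$. So $H(\hX^n|O^n,G)/n$ attains \eqref{eq:netD} up to $O(D)$.

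To obtain a code, draw $G$ uniformly, and let agent $j$ draw $U_j^n$ from its conditional law given $(X_j^n,G_j)$. The decoder recovers $U^n$ and adds the noise. By the first and third facts, the joint law changes by $o(1)$ in total variation, so the entropies change by $o(n)$.

It remains to remove the encoders' randomness. Let $\Theta$ be their seeds. Conditioning on $\Theta$ reduces each equivocation by at most
\[
I(\Theta;U^n,X^n,Y^n|G)=H(U^n|X^n,G)\le mnD+o(n).
\]
Each value of the binning, $G$ and $\Theta$ defines deterministic encoders. The average performance of these codes meets all the constraints up to $O(D)$. By Carath\'eodory's theorem, time sharing among finitely many of them attains that average.

\end{document}
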